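# Dense non-uniqueness of optimal controls for non-smooth, semilinear heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed tracking without control constraints for the Dirichlet heat equation in dimension $n=2,3$, with a monotone, piecewise $C^2$ nonlinearity $f$ satisfying $f(0)=0$. We ask whether uniqueness of the optimal control survives small changes of the target. If $f$ has a kink at zero, as $\max(0,\cdot)$ does, then targets with uncountably many globally optimal controls are dense in $L^r(0,T;L^2(\Omega))$ for all $2\le r<\infty$. For a kink elsewhere and $2\le r\le 4/(4-n)$, such targets accumulate at every target with an optimal state that crosses the kink. This bound on $r$ is sharp for convex $f$ whose kinks lie in $(0,\infty)$. If $f$ is $C^2$, the targets with more than one optimal control are nowhere dense in $L^2$.

**Key words.** Optimal control of PDEs, non-smooth optimization, non-uniqueness, two-norm discrepancy, Z-sets

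**AMS subject classifications.** 49J20, 49K40, 35K58, 47H10

## 1. Introduction

This paper deals with the dependence on the target $g$ of the global solutions of

$$
\left.\begin{aligned}
\min_{u\in L^2(Q)}\quad &\tfrac12\|y-g\|_{L^2(Q)}^2+\tfrac\nu2\|u\|_{L^2(Q)}^2\\
\text{s.t.}\quad &\partial_ty-\Delta y+f(y)=u\ \text{ in }Q=(0,T)\times\Omega,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=0 .
\end{aligned}\right\}\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded Lipschitz domain and $T,\nu>0$. The function $f$ is monotone with $f(0)=0$, and it is $C^2$ apart from isolated kinks, see Assumption 2.1 and Remark 2.3.

Strong stationarity conditions for such problems are due to Meyer and Susu [12]. Betz [4] proved that they yield quadratic growth when combined with a second-order condition and a sign condition on the adjoint state near the kinks. Her controls, and the targets in [4, Section 5], belong to $L^r(0,T;L^2(\Omega))$ with

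$$r>r_*:=\frac4{4-n}.$$

No-gap conditions for related elliptic problems are given in [8, 13]. For smooth equations, second-order conditions are also the standard route to stability under perturbations, cf. [5]. This suggests two questions. Does an optimal control that satisfies the conditions of [4] remain unique when the target is perturbed? And does the exponent $r_*$, which enters [4] through an embedding theorem, matter for the answer?

The closest earlier results concern the existence of targets with two solutions. Pighin [14] constructed such targets for elliptic problems. Christof and Hafemeyer [6] showed that every non-affine, weakly continuous control-to-state map has two solutions for some pair of desired state and desired control. They point out that their argument does not tell how often this happens. Conditions for uniqueness are given in [1]. In approximation theory, dense sets of points with several nearest or farthest points are known for sets that are typical in the sense of Baire [9, 15]. We are not aware of a density result of this kind for a tracking problem.

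We show that one kink is enough, for every $T$ and $\nu$, and that the multiplicity is as large as it can be. Call a target *wild* if its set of globally optimal controls contains a Cantor set.

- If $f$ has a kink at $0$, wild targets are dense in $L^r(0,T;L^2(\Omega))$ for all $2\le r<\infty$ (Theorem 4.3(i)).
- If $2\le r\le r_*$, every target with an optimal state that crosses a kink is a limit of wild targets in this space (Theorem 4.3(ii)).
- For convex $f$ with at least one kink and all kinks in $(0,\infty)$, the last statement fails for every $r>r_*$. There is a target that satisfies the conditions of [4] and has a neighborhood of uniqueness exactly when $r>r_*$ (Corollary 5.2).
- In $L^2(Q)$, the set of targets with several solutions is nowhere dense if and only if $f$ has no kink (Corollary 4.5).

The proof has two parts. Near suitable points, a state can be made tangent to the kink along a piece of hypersurface, at arbitrarily small cost in the norm of the optimality system. The tangency can be chosen so that the state is optimal for no target. Since this can be done continuously in families, the optimal controls form a Z-set. On the other hand, the optimality system is a compact perturbation of the identity that maps this set onto a ball of targets. We prove that such a map has an uncountable fibre.

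Section 2 contains the assumptions and the optimality system, and Section 3 the modification of states. The main theorem is proved in Section 4 and its sharpness in Section 5. The topological argument is given in Appendix A.

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)$, and $C,c$ for generic positive constants. For fixed $2\le r<\infty$ we put $X=X_r=L^r(0,T;L^2(\Omega))$ and $Z=C([0,T];L^2(\Omega))$. With $D=\{v\in H^1_0(\Omega):\Delta v\in L^2(\Omega)\}$, let
$$\mathbb W^r=W^{1,r}(0,T;L^2(\Omega))\cap L^r(0,T;D).$$
The subspaces $\mathbb W^r_0$ and $\mathbb W^r_T$ consist of the functions vanishing at $t=0$ and $t=T$, respectively. Further, $H=\partial_t-\Delta$, $H^*=-\partial_t-\Delta$ and $[\phi]=|\partial_t\phi|+|\nabla^2\phi|$. Gradients are taken in $x$ only.

## 2. Standing assumptions and known results

**Assumption 2.1.** *The function $f:\mathbb R\to\mathbb R$ is nondecreasing and Lipschitz with constant $L$, and $f(0)=0$. There is a finite set $\mathcal N$ of kinks such that $f$ is $C^2$ on the closure of each component of $\mathbb R\setminus\mathcal N$. The jump $\kappa=f'_+-f'_-$ is nonzero on $\mathcal N$.*

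We use the following standard facts [2, 11]. The operators $H:\mathbb W_0^r\to X$ and $H^*:\mathbb W_T^r\to X$ are isomorphisms. The embeddings
$$\mathbb W^2\hookrightarrow C([0,T];L^4(\Omega)),\qquad \mathbb W^r\hookrightarrow C(\bar Q)\quad(r>r_*)\tag{2.1}$$
are compact. The control-to-state map $S:X\to\mathbb W^r_0$ is a bi-Lipschitz bijection with inverse $S^{-1}y=Hy+f(y)$. In particular, $S:Z\to C(\bar Q)$ is continuous.

We also need the interior $L^q$ and Schauder estimates. If $u$, $H^*u$ and $y$ are bounded on an open cylinder and $Hy+f(y)=u$, then
$$u,\ \nabla y\in W^{2,1}_{q,\rm loc}\quad(q<\infty),\qquad y\in C^{2+\alpha,1+\alpha/2}_{\rm loc}\quad(\alpha<1).\tag{2.2}$$
The norms are controlled by these bounds and $L$. For $\nabla y$, one differentiates the equation once.

We regard the objective as a function $J_g(y)$ of the state $y\in\mathbb W^2_0$. The word *optimal* always means globally optimal. Condition (2.3) below is the strong stationarity system of [12], with adjoint state $p=-\nu u$. We include the short derivation.

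**Lemma 2.2.** *Every $g\in X$ has an optimal pair $(y,u)$. Each optimal pair satisfies $u\in\mathbb W^r_T$ and*
$$f'_-(y)\,u\ \le\ \nu^{-1}(g-y)-H^*u\ \le\ f'_+(y)\,u\quad\text{a.e. in }Q.\tag{2.3}$$
*Moreover, $\|u\|_Z+\|y\|_{C(\bar Q)}\le C\|g\|$ with $C$ independent of $f$. If $g_k\rightharpoonup g$ in $X$, any sequence of corresponding optimal controls has a subsequence that converges, weakly in $\mathbb W^r_T$ and strongly in $Z$, to an optimal control for $g$.*

*Proof.* Existence follows by the direct method. At a minimizer,
$$(y-g,\eta)+\nu\big(u,H\eta+f'(y;\eta)\big)\ge0\qquad\forall\,\eta\in\mathbb W_0^2.\tag{2.4}$$
Testing with $\pm\eta$ gives $|(u,H\eta)|\le C\|\eta\|$, so $u\in\mathbb W^2_T$. By density of $\mathbb W^2_0$ in $L^2(Q)$, (2.4) is then equivalent to (2.3).

Thus $H^*u+\chi u=\nu^{-1}(g-y)$ with $0\le\chi\le L$. Comparison with the zero control gives $\|y-g\|\le\|g\|$. The energy estimate bounds $\|u\|_Z$, and $|y|\le H^{-1}|u|$ bounds $y$. It follows that $\|u\|_{\mathbb W^r}\le C\|g\|_X$. The last assertion is now a consequence of (2.1). ∎

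Suppose $(y,u)$ satisfies (2.3), and let $(y',u')=(y+\eta,u+h)$ be any other admissible pair. Expanding the squares and using (2.4), we obtain
$$J_g(y')-J_g(y)\ge\tfrac12\|\eta\|^2+\tfrac\nu2\|h\|^2+\nu\int_Q u\,\big(f(y')-f(y)-f'(y;\eta)\big).\tag{2.5}$$

**Remark 2.3.** The results also hold if $f$ is only locally Lipschitz, $\mathcal N$ is locally finite, and the controls range over $X_s$ with $s>r_*$, as in [4]. To see this, modify $f$ outside $[-M,M]$ so that Assumption 2.1 holds. By Lemma 2.2, the optimal pairs of the modified problem do not depend on $M$ once $M>C\|g\|$. Since every control in $X_s$ has a bounded state, they are exactly the optimal pairs of the original problem.

## 3. Degenerate states

For a point $P=(t_0,x_0)$, let $\xi_P(t,x)$ denote the first coordinate of $x-x_0$. We call $y\in\mathbb W^2_0$ *degenerate* if
$$y=z+\gamma\,\xi_P^2\ \text{ near some }P\in Q,\qquad z\in\mathcal N,\quad\gamma\ne0,\quad\kappa(z)\big(f(z)-2\gamma\big)<0 .$$

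**Lemma 3.1.** *A degenerate state is optimal for no target.*

*Proof.* The control equals $u=f(y)-2\gamma$ near $P$, so $\kappa(z)u\le-c$ there. Let $0\le\varphi\le1$ be smooth, supported close to $P$, and equal to $1$ near $P$. The function $f-\kappa(z)(\cdot-z)^+$ is $C^{1,1}$ near $z$. Also $(a+b)^++(a-b)^+-2a^+=(b-|a|)^+$ for $b\ge0$. Hence
$$
\begin{aligned}
J_g(y+\varepsilon\varphi)+J_g(y-\varepsilon\varphi)-2J_g(y)
&=O(\varepsilon^2)+\nu\int_Q\kappa(z)u\,\big(\varepsilon\varphi-|\gamma|\xi_P^2\big)^+\\
&\le C\varepsilon^2-c\,\varepsilon^{3/2}.
\end{aligned}
$$
This is negative for small $\varepsilon>0$. ∎

The multivalued part of (2.3) can be absorbed into a monotone problem. Let $\beta$ be the subdifferential of the convex function
$$s\mapsto\sum_{z\in\mathcal N}\big(\kappa(z)f(z)\big)^+(s-z)^+ .$$
It is a bounded step graph, and $\beta(s')\subset\beta(s)$ whenever $s'$ is close enough to $s$.

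**Lemma 3.2.** *For every $b\in X$ there is a unique $u_b\in\mathbb W^r_T$ such that, with $y_b=Su_b$,*
$$b=H^*u_b+L^2y_b+\lambda_b,\qquad\lambda_b\in\beta(y_b)\ \text{ a.e.}\tag{3.1}$$
*If $b_k\rightharpoonup b$ in $X$, then $u_{b_k}\to u_b$ in $Z$ and $y_{b_k}\to y_b$ uniformly.*

*Proof.* The operator $y\mapsto(S^{-1}y,H\,\cdot)+L^2(y,\cdot)$ from $\mathbb W^2_0$ to its dual is Lipschitz. It is strongly monotone, since
$$\|H\eta\|^2-L\|\eta\|\|H\eta\|+L^2\|\eta\|^2\ge\tfrac12\|H\eta\|^2 .$$
The weak form of (3.1) is therefore a uniquely solvable variational inequality, whose solution is Lipschitz in $b\in(\mathbb W^2_0)^*$. By maximal regularity, $u_b\in\mathbb W^r_T$, with a bound in terms of $\|b\|_X$. The convergence follows from (2.1) and the compactness of $X\hookrightarrow(\mathbb W^2_0)^*$. ∎

Fix $z\in\mathcal N$ and put $f_0(s)=f(z+s)-f(z)-f'(z;s)$. This function is $C^{1,1}$ near $0$, and $f_0(0)=0$. Let $y=Su$ and $w=y-z$, and let $\ell\in C_c^\infty(Q)$ with $0\le\ell\le1$. The positive homogeneity of $f'(z;\cdot)$ gives
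$$S^{-1}(y-\ell w)-u=-\ell\,(u-f(z))-wH\ell+2\nabla\ell\cdot\nabla w+f_0((1-\ell)w)-(1-\ell)f_0(w).\tag{3.2}$$
Similarly, if $0\le\phi\in C_c^\infty(Q)$ and $y=z$ on $\operatorname{supp}\phi$, then
$$S^{-1}(y+\gamma\phi)-u=\gamma H\phi+f'(z;\gamma)\phi+f_0(\gamma\phi).\tag{3.3}$$
The kink has dropped out of both right-hand sides, so we may apply $H^*$ to them.

We say that a continuous state $y$ *crosses* a kink $z\neq0$ if $\max_{\bar Q}(y/z)>1$.

**Proposition 3.3.** *Let $\mathcal C$ be a compact subset of a finite-dimensional subspace of $L^\infty(Q)$. Suppose that*

*(a) $0\in\mathcal N$, or*

*(b) $r\le r_*$ and all $y_b$, $b\in\mathcal C$, cross the same kink $z\ne0$.*

*Then for every $\varepsilon>0$ there are degenerate states $\tilde y_b=S\tilde u_b$ with $\tilde u_b\in\mathbb W^r_T$ such that $b\mapsto\tilde y_b$ is continuous from $\mathcal C$ to $C(\bar Q)$ and*
$$\|H^*(\tilde u_b-u_b)\|_X\le\varepsilon,\qquad|\tilde y_b-y_b|\le1,\qquad|\{\tilde y_b\ne y_b\}|\le\varepsilon .$$

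*Proof.* By (3.1) and the maximum principle, $y_b$, $H^*u_b$ and $u_b$ are bounded in $L^\infty(Q)$. So (2.2) applies. All constants below are uniform in $b\in\mathcal C$.

*Case (a).* Choose $x_*\in\partial\Omega$ at which $\Omega$ has a supporting hyperplane. Let $a(x)$ be the distance to this hyperplane, so that $a$ is affine and $0\le a\le R$ in $\Omega$ for some $R$. Comparison with multiples of $a(2R-a)$ and of $ta$ yields
$$|u_b|\le Ca,\qquad|y_b|\le Cta .$$
Since $\Omega$ is Lipschitz, for small $\rho$ there is a ball $B_{2\rho}(x_\rho)\subset\Omega$ with $|x_\rho-x_*|\le C\rho$. On $Q'=(0,1)\times B_2(0)$ define
$$Y(t,x)=\rho^{-3}y_b(\rho^2t,x_\rho+\rho x),\qquad U(t,x)=\rho^{-1}u_b(\rho^2t,x_\rho+\rho x).$$
Then $Y$, $U$ and $H^*U$ are bounded independently of $\rho$, and $HY+\rho^{-1}f(\rho^3Y)=U$. Thus $(Y,U)$ satisfies (2.2) uniformly in $\rho$.

Fix $\zeta,\zeta'\in C_c^\infty(Q';[0,1])$ with $\zeta=1$ on $\operatorname{supp}\zeta'$ and $\zeta'=1$ near $(1/2,0)$. Define $\tilde y_b$ by replacing $Y$ with
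$$(1-\zeta)Y+\operatorname{sgn}\kappa(0)\,\zeta'x_1^2 .$$
This state is degenerate, with $z=0$ and $\gamma=\rho\operatorname{sgn}\kappa(0)$. By the rescaled forms of (3.2) and (3.3), the change of $U$ has compact support and is bounded in $W^{2,1}_r(Q')$. Scaling back,
$$\|H^*(\tilde u_b-u_b)\|_X\le C\rho^{\,2/r+n/2-1}.$$
The exponent is positive, so it suffices to take $\rho$ small.

*Case (b).* By symmetry we may assume $z>0$. We proceed in three steps.

*(i) Contact points and cut-offs.* Let $P_b$ be a point at which $y_b$ attains the value $z$ for the first time. Then $w_b=y_b-z$ satisfies $w_b(P_b)=0$ and $\nabla w_b(P_b)=0$. The states $y_b$ form a compact subset of $C(\bar Q)$, vanish on the parabolic boundary, and exceed $z$ somewhere. Hence all $P_b$ lie in one compact subset of $Q$.

Let $d(t,x)=(t^2+|x|^4)^{1/4}$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$, and put
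$$\ell_k=\vartheta(-k^{-1}\log d-1).$$
Then $\ell_k=1$ for $d\le e^{-2k}$ and $\ell_k=0$ for $d\ge e^{-k}$. Counting time derivatives twice, a derivative of $\ell_k$ of order $1\le j\le4$ is bounded by $Ck^{-1}\max(d,e^{-2k})^{-j}$.

The function $\omega_k=k^{-1}\max(d,e^{-2k})^{-2}\,\mathbf 1_{\{d\le e^{-k}\}}$ satisfies
$$\|\omega_k(t)\|_{L^2(\mathbb R^n)}\le Ck^{-1}(|t|+e^{-4k})^{-1/r_*}.$$
Since $r\le r_*$, it follows that
$$\|\omega_k\|_{L^r(\mathbb R;L^2(\mathbb R^n))}\le Ck^{1/r_*-1}\longrightarrow0 .\tag{3.4}$$

*(ii) Flattening.* Let $M-1$ be the dimension of the span of $\mathcal C$. There are finite partitions of unity $(\pi_i)$ on $\mathcal C$ with arbitrarily small supports and at most $M$ nonzero terms at each point. Pick $b_i\in\operatorname{supp}\pi_i$ and set $P_i=P_{b_i}$. By Lemma 3.2 and (2.2), $w_b$ and $\nabla w_b$ depend continuously on $b$, locally uniformly in $Q$. Given a large $k$, we can therefore choose the partition so fine that
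$$|w_b(P_i)|\le e^{-4k},\qquad|\nabla w_b(P_i)|\le e^{-2k}\qquad\text{whenever }\pi_i(b)>0 .$$
For fixed $b$, define $\ell$ and $\hat d$ by
$$1-\ell=\prod_i\Big(1-\vartheta(2M\pi_i(b))\,\ell_k(\cdot-P_i)\Big),\qquad\hat d=\max\Big\{e^{-2k},\min_{\pi_i(b)>0}d(\cdot-P_i)\Big\}.$$
The product has at most $M$ nontrivial factors. So derivatives of $\ell$ of order $1\le j\le4$ are bounded by $Ck^{-1}\hat d^{-j}$. On $\operatorname{supp}\ell$, (2.2) and Taylor's formula give
$$|w_b|\le C\hat d^{\,2},\qquad|\nabla w_b|\le C\hat d,\qquad[w_b]+|u_b|+|\nabla u_b|\le C .$$

We apply $[\,\cdot\,]$ to the terms of (3.2). On $\operatorname{supp}\ell$, the product rule yields
$$
\begin{aligned}
[\ell(u_b-f(z))]&\le[u_b]+Ck^{-1}\hat d^{-2},\\
[w_bH\ell]&\le Ck^{-1}\hat d^{-2},\\
[\nabla\ell\cdot\nabla w_b]&\le C[\nabla w_b]^2+Ck^{-1}\hat d^{-2}.
\end{aligned}
$$
The two terms with $f_0$ contribute at most $C$ there, because $[\ell w_b]\le C$ and $|f_0(w_b)|\le C|w_b|$. Off $\operatorname{supp}\ell$, the right-hand side of (3.2) vanishes.

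By (2.2), $[u_b]+[\nabla w_b]^2$ is bounded in $L^8_{\rm loc}(Q)$. As $r\le4$, Hölder's inequality and (3.4) give
$$\big\|H^*\big(S^{-1}(y_b-\ell w_b)-u_b\big)\big\|_X\le C\big(k^{1/r_*-1}+|\operatorname{supp}\ell|^{1/8}\big).$$
The constant does not depend on the partition, and $|\operatorname{supp}\ell|\le Ce^{-(n+2)k}$. Fix $k$ so large that this bound is below $\varepsilon/2$, $|\operatorname{supp}\ell|\le\varepsilon$ and $|\ell w_b|\le1/2$.

*(iii) Inserting the tangency.* If $\pi_i(b)\ge1/(2M)$, then $y_b-\ell w_b=z$ on $O_i=\{d(\cdot-P_i)<e^{-2k}\}$. Choose distinct points $P_i'\in O_i$, and $\gamma\ne0$ with $\kappa(z)(f(z)-2\gamma)<0$. For large $m$, the functions
$$\phi_i=\xi_{P_i'}^2\,\ell_m(\cdot-P_i')$$
have disjoint supports, contained in the respective $O_i$. Set
$$\tilde y_b=y_b-\ell w_b+\gamma\sum_i\vartheta(2M\pi_i(b)-1)\,\phi_i .$$
This is continuous in $b$. It is degenerate, since $\pi_i(b)\ge1/M$ for some $i$.

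We have $[H\phi_i]\le C\omega_m(\cdot-P_i')$ and $[\phi_i]+|\nabla\phi_i|\le C$, and at most $M$ terms of the sum are nonzero. By (3.3) and (3.4), the additional change of $H^*u$ tends to zero in $X$ as $m\to\infty$. A large $m$ completes the proof. ∎

## 4. Density of wild targets

We repeatedly use Dugundji's theorem [10]: a continuous map from a closed subset of a metric space into a Banach space has a continuous extension with values in the convex hull of its range.

Fix a closed ball $B\subset X$ of targets. We first write the optimality system on $B$ as a compact perturbation of the identity.

**Lemma 4.1.** *There are a weakly compact set $A\subset X$ and a uniformly continuous map $K:X\to X$ with relatively compact range such that, with $G=\mathrm{id}+K$, the following holds.*

1. *$K|_A$ maps weakly convergent sequences to strongly convergent ones.*
2. *$G(A)=\nu^{-1}B$.*
3. *For $g\in B$, the map $b\mapsto u_b$ is a bijection from $A\cap G^{-1}(\nu^{-1}g)$ onto the set of optimal controls for $g$.*

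*Proof.* For $u\in Z$ and $y=Su$ put
$$\Gamma(u)=(\nu^{-1}-L^2)\,y+f'_-(y)\,u-\min\beta(y).$$
Let $u$ be optimal for $g$, and let $z\in\mathcal N$. Almost everywhere on $\{y=z\}$ we have $Hy=0$, and hence $u=f(z)$. If this set has positive measure, (2.3) forces $\kappa(z)f(z)\ge0$. The interval in (2.3) then has the same length as $\beta(z)$. This has two consequences.

First, (2.3) says that $u=u_b$ for $b=\nu^{-1}g-\Gamma(u)$.

Second, the function $(s,v)\mapsto f'_-(s)v-\min\beta(s)$ is continuous at $(y(t,x),u(t,x))$ for almost every $(t,x)$, because the two jumps cancel at $(z,f(z))$. By dominated convergence, $\Gamma:Z\to X$ is continuous at $u$.

By Lemma 2.2, the optimal controls for targets in $B$ form a compact subset of $Z$. Extend $\Gamma$ from this subset to a continuous map $\hat\Gamma:Z\to X$ with relatively compact range. The set
$$A=\{\nu^{-1}g-\Gamma(u):\ g\in B,\ u\text{ optimal for }g\}$$
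is weakly compact, again by Lemma 2.2.

By Lemma 3.2, $b\mapsto\hat\Gamma(u_b)$ maps weakly convergent sequences to strongly convergent ones. Since $X$ is reflexive, it is uniformly continuous on bounded sets. Let $K$ be its composition with the radial retraction onto a ball containing $A$. If $b=\nu^{-1}g-\Gamma(u)$ as in the definition of $A$, then $u_b=u$ and $G(b)=\nu^{-1}g$. All assertions follow. ∎

In the terminology going back to Anderson [3], a closed set $A\subset X$ is a *Z-set* if, for every compact $\mathcal C\subset X$ and $\varepsilon>0$, there is a continuous $\Theta:\mathcal C\to X\setminus A$ with $\|\Theta b-b\|_X\le\varepsilon$.

**Lemma 4.2.** *Suppose that $0\in\mathcal N$, or that $r\le r_*$ and all optimal states for targets in $B$ cross the same kink. Then $A$ is a Z-set.*

*Proof.* Bounded functions are dense in $X$. Using a partition of unity, we can therefore move $\mathcal C$ continuously, by an arbitrarily small amount, into a finite-dimensional subspace of $L^\infty(Q)$. So assume that it lies in one.

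In the second case, weak compactness of $A$ and Lemma 3.2 give $\varepsilon_0>0$ such that $y_b$ crosses the kink whenever $\operatorname{dist}(b,A)\le\varepsilon_0$. For $\varepsilon<\varepsilon_0$, it suffices to define $\Theta$ at these points of $\mathcal C$ and to extend $\Theta-\mathrm{id}$ by Dugundji's theorem. In both cases we may thus apply Proposition 3.3.

Let $\tilde\lambda_b=\lambda_b$ where $\tilde y_b=y_b$, and $\tilde\lambda_b=\min\beta(\tilde y_b)$ elsewhere. Put
$$\tilde b=H^*\tilde u_b+L^2\tilde y_b+\tilde\lambda_b .$$
With a small enough tolerance in Proposition 3.3, we have $\|\tilde b-b\|_X\le\varepsilon/2$ on $\mathcal C$.

The map $b\mapsto\tilde b$ need not be continuous, so we average it. Take finite partitions of unity $(\pi^j_i)_i$ on $\mathcal C$, with $\pi_i^j$ supported within distance $1/j$ of a point $b^j_i\in\mathcal C$, and set
$$\Theta_j(b)=\sum_i\pi^j_i(b)\,\tilde b^j_i .$$
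Then $\Theta_j$ is continuous and $\|\Theta_jb-b\|_X\le\varepsilon$ for large $j$.

Suppose that $\Theta_j(b_j)\in A$ for infinitely many $j$. Along a subsequence, $b_j\to b$ and $\Theta_j(b_j)\rightharpoonup a\in A$. The modified states that enter $\Theta_j(b_j)$ converge uniformly to $\tilde y_b$. Passing to the limit in the sense of distributions gives
$$a=H^*\tilde u_b+L^2\tilde y_b+\lambda,$$
where $\lambda$ is a weak limit of averages of the corresponding multipliers. Since $\beta$ has closed convex values and $\beta(s')\subset\beta(s)$ for $s'$ near $s$, we have $\lambda\in\beta(\tilde y_b)$ a.e. Thus $y_a=\tilde y_b$ is both optimal and degenerate, contrary to Lemma 3.1. Hence $\Theta_j$ avoids $A$ for large $j$. ∎

We can now prove the main result.

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $T,\nu>0$ be arbitrary.*

*(i) If $0\in\mathcal N$, the wild targets are dense in $X_r$ for every $2\le r<\infty$.*

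*(ii) If $2\le r\le r_*$ and some optimal state for $g\in X_r$ crosses a kink, then $g$ is a limit in $X_r$ of wild targets.*

*Proof.* Let $B$ be a ball as in Lemma 4.2. By Lemma 4.1 and Theorem A.1, it contains a target with uncountably many optimal controls. These form a compact subset of $Z$, which therefore contains a Cantor set. This proves (i).

For (ii), let $\bar y$ be optimal for $g$ and cross $z$, say with $z>0$. Put $h=\mathbf 1_{\{\bar y>z\}}$. If $y$ is optimal for $g+sh$ with $s>0$, adding the two optimality inequalities gives
$$(h,y)\ge(h,\bar y)>z\,|\{\bar y>z\}| .$$
So $y$ crosses $z$. By Lemma 2.2, the same holds for all targets in a small ball around $g+sh$. Both $s$ and the radius can be taken arbitrarily small. ∎

The kinks are responsible for this behavior. The next result is a routine consequence of smooth second-order theory, and we prove it for comparison.

**Proposition 4.4.** *Let $\mathcal U\subset L^2(Q)$ be an open set of targets none of whose optimal states takes a value in $\mathcal N$. Then the optimal control is unique on an open dense subset of $\mathcal U$.*

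*Proof.* The function $V(g)=\min J_g-\frac12\|g\|^2$ is concave and continuous. By the proximal density theorem [7, Chapter 1], for a dense set of $g\in\mathcal U$ there are $\bar y$ and $C$ with
$$V(g+h)\ge V(g)-(h,\bar y)-C\|h\|^2\quad\text{for small }h.$$
Every optimal state $y$ satisfies $V(g+h)\le V(g)-(h,y)$, so $\bar y$ is the only one. Taking $h=(y-\bar y)/(2C)$ gives $J_g(y)-J_g(\bar y)\ge\|y-\bar y\|^2/(4C)$ for $y$ near $\bar y$. With $\bar u=S^{-1}\bar y$, the second variation
$$q(\eta)=\|\eta\|^2+\nu\|H\eta+f'(\bar y)\eta\|^2+\nu\int_Q\bar uf''(\bar y)\eta^2$$
is therefore at least $\|\eta\|^2/(2C)$. This holds first for bounded $\eta\in\mathbb W^2_0$, and then for all $\eta\in\mathbb W_0^2$ by density.

Suppose that targets $g_k\to g$ have distinct optimal pairs $(y_k,u_k)$ and $(y_k',u_k')$. Both sequences converge to $(\bar y,\bar u)$ in $C(\bar Q)\times Z$. Along a subsequence, $(y_k'-y_k)/\|u_k'-u_k\|$ converges to some $\eta$, weakly in $\mathbb W^2_0$ and strongly in $L^4(Q)$, and $\|H\eta+f'(\bar y)\eta\|\le1$. From (2.5) we obtain
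$$0\ge\|\eta\|^2+\nu+\nu\int_Q\bar uf''(\bar y)\eta^2\ge q(\eta).$$
Hence $\eta=0$, and so $\nu\le0$, a contradiction. ∎

**Corollary 4.5.** *The set of targets with more than one optimal control is nowhere dense in $L^2(Q)$ if and only if $\mathcal N=\emptyset$. It is dense in $L^2(Q)$ if and only if $0\in\mathcal N$.*

*Proof.* Proposition 4.4 applies to all of $L^2(Q)$ if $\mathcal N=\emptyset$. If $0\notin\mathcal N$, it applies to a neighborhood of $0$, by Lemma 2.2. The case $0\in\mathcal N$ is covered by Theorem 4.3(i).

It remains to consider a kink $z\neq0$, say $z>0$. Fix $y^*\in\mathbb W^2_0$ with $\int_Qy^*>z|Q|$. For a large constant target, $y^*$ has a smaller cost than every state $y\le z$. So the optimal states cross $z$, and the same is true on a ball of targets. By Theorem 4.3(ii), wild targets are dense in this ball. ∎

**Remark 4.6.** (i) Uniqueness is still generic in the sense of Baire. By Mazur's theorem, $V$ is Gâteaux differentiable on a dense $G_\delta$ subset of $X$, and at these targets the optimal state is unique.

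(ii) No selection of optimal states is continuous at a target $g$ with two optimal states $y^0\ne y^1$. Indeed, let $h=y^1-y^0$. Optimal states $y$ for $g+sh$ satisfy $(h,y)\ge(h,y^1)$ if $s>0$, and $(h,y)\le(h,y^0)$ if $s<0$. For $f=\max(0,\cdot)$, every selection is thus discontinuous on a dense subset of $X_r$.

## 5. Sharpness of the exponent in a concrete setting

For $r>r_*$, optimal controls depend continuously on the target in the uniform norm, wherever they are unique. A strict version of the sign condition of [4] then survives perturbations. Condition (b) below is [4, (4.45)].

**Theorem 5.1.** *Let $r>r_*$ and $0\notin\mathcal N$. Suppose that $\bar g\in X_r$ has a unique optimal pair $(\bar y,\bar u)$ and that*

*(a) at each point of $\bar Q$ where $\bar y\in\mathcal N$, we have $\kappa(\bar y)\bar u\ge0$ and $(\bar u,\nabla\bar y)\ne0$;*

*(b) $1+\nu\bar uf''_\pm(\bar y)\ge0$ in $\bar Q$.*

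*Then all targets in an $X_r$-neighborhood of $\bar g$ have a unique optimal control, and these controls satisfy $\|u'-u\|\le C\|g'-g\|$.*

*Proof.* Let $(y,u)$ and $(y',u')=(y+\eta,u+h)$ be optimal for targets $g$ and $g'$. We write $o(1)$ for quantities that vanish as $g,g'\to\bar g$ in $X_r$. By Lemma 2.2 and (2.1), both pairs tend to $(\bar y,\bar u)$ uniformly. By interior estimates, $\nabla y\to\nabla\bar y$ locally uniformly in $(0,T]\times\Omega$.

Write $f=f_1+\sum_z\kappa(z)(\cdot-z)^+$ with $f_1\in C^{1,1}_{\rm loc}$. By (b), the contribution of $f_1$ to the last term of (2.5) is at least $-(\frac12+o(1))\|\eta\|^2$. A kink $z$ contributes $\nu\int_Q\kappa(z)uR_z$, where
$$0\le R_z\le|\eta|\,\mathbf 1_{\{|y-z|\le|\eta|\}} .$$

The set $\{\bar y=z,\ \bar u=0\}$ is a compact subset of $(0,T]\times\Omega$. By (a), it is covered by finitely many relatively open boxes, on each of which $|\partial_{x_i}y|\ge c$ for some $i$ and all $g$ near $\bar g$. On a segment of such a box in direction $x_i$, the integral of $R_z$ is at most $(2/c)\sup\eta^2$. By the one-dimensional Sobolev inequality, the integral over the boxes is at most
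$$C\|\eta\|^2_{L^2(0,T;H^1(\Omega))}\le C\|h\|^2 .$$
Where $R_z\ne0$, condition (a) gives $\kappa(z)u\ge-o(1)$ inside the boxes and $\kappa(z)u\ge0$ outside them.

Altogether, $J_g(y')-J_g(y)\ge\frac\nu4\|h\|^2$ for $g,g'$ near $\bar g$. Adding the same inequality with the roles exchanged yields
$$\tfrac\nu2\|h\|^2\le(g'-g,\eta)\le C\|g'-g\|\,\|h\| .\qquad∎$$

We apply this to ignition-type nonlinearities such as $f=\max(0,\cdot-1)$.

**Corollary 5.2.** *Let $f$ be convex with $\emptyset\ne\mathcal N\subset(0,\infty)$. There is a target $\bar g\in L^\infty(Q)$ with a unique optimal pair $(\bar y,\bar u)$, where $\bar u\ge0$ and $\bar y$ crosses a kink, such that:*

*(i) for $r>r_*$, the optimal control is unique in an $X_r$-neighborhood of $\bar g$;*

*(ii) for $2\le r\le r_*$, every $X_r$-neighborhood of $\bar g$ contains a wild target.*

*Proof.* Let $z=\min\mathcal N$, let $e_1>0$ be the first Dirichlet eigenfunction, and put $y_s=S\big(s(T/2-t)^+e_1\big)$ for $s\ge0$. The function $s\mapsto\max y_s$ is continuous, vanishes at $0$, and is unbounded. By the maximum principle,
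$$\max y_s(T)\le\varrho\max y_s,\qquad\varrho=\|e^{(T/2)\Delta}1\|_{L^\infty(\Omega)}<1 .$$
Choose $s$ with $z<\max y_s<z/\varrho$. For small $\varepsilon>0$, the control
$$\bar u=\big(s(T/2-t)^++\varepsilon(T-t)\big)e_1$$
has a state $\bar y$ with $\max\bar y(T)<z<\max\bar y$. Define
$$\bar g=\bar y+\nu\big(H^*\bar u+f'_+(\bar y)\bar u\big).$$
Then (2.3) holds. By (2.5), the convexity of $f$ and $\bar u\ge0$, the pair $(\bar y,\bar u)$ is the unique optimal pair.

The set $\{\bar y\in\mathcal N\}$ lies in $Q$, where $\bar u>0$. So Theorem 5.1 gives (i), and Theorem 4.3(ii) gives (ii). ∎

In this example the adjoint state satisfies $p\le0$ and $pf''(\bar y)\le0$. Hence the sufficient conditions of [4, Theorems 4.13 and 4.16] hold. They do not prevent the solution from splitting under arbitrarily small $L^2(Q)$-perturbations of the target.

We have not determined whether non-uniqueness is always nowhere dense in $X_r$ when $r>r_*$ and $0\notin\mathcal N$.

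## Appendix A.

The following theorem is an analogue, in infinite codimension, of Hurewicz's principle that maps which raise dimension have large fibres. Its proof uses only the theorems of Schauder and Dugundji [10] and the compactness of closed convex hulls of compact sets. Norms in this appendix are those of $X$.

**Theorem A.1.** *Let $X$ be a Banach space, let $K:X\to X$ be uniformly continuous with relatively compact range, and put $G=\mathrm{id}+K$. Let $A$ be a weakly compact Z-set on which $K$ maps weakly convergent sequences to strongly convergent ones. If $G(A)$ contains a closed ball $B$ of positive radius, then $A\cap G^{-1}(x)$ is uncountable for some $x\in B$.*

An *$\varepsilon$-shift* consists of a nonempty compact convex subset $P$ of a Banach space and continuous maps $\phi:X\times P\to X$ and $\psi:X\times P\to P$ with $\|\phi(x,p)-x\|\le\varepsilon$. It acts on compact sets by
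$$\Phi(\mathcal C)=\{\phi(x,p):x\in\mathcal C,\ p\in P,\ \psi(x,p)=p\}.$$
This set is compact. By Schauder's theorem, it is nonempty if $\mathcal C$ is. An $\varepsilon$-shift followed by an $\varepsilon'$-shift is an $(\varepsilon+\varepsilon')$-shift, with parameter set $P\times P'$.

A closed set $\mathcal T$ is *thin* if, for every compact $\mathcal C$ and $\varepsilon>0$, some $\varepsilon$-shift satisfies $\Phi(\mathcal C)\cap\mathcal T=\emptyset$. The empty set is thin. A ball is not, as one sees by taking for $\mathcal C$ its center. A union of two thin sets is thin: first avoid one set, and then avoid the other by a shift smaller than the distance gained.

**Lemma A.2.** *Let $A'\subset A$ and $\mathcal T\subset G(A')$ be closed. Suppose that for every $\delta>0$ there is a thin set $N_\delta$ such that the fibres $A'\cap G^{-1}(x)$, $x\in\mathcal T\setminus N_\delta$, have diameter less than $\delta$. Then $\mathcal T$ is thin.*

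*Proof.* Let $\mathcal C\neq\emptyset$ be compact and $\varepsilon>0$. Choose $\varepsilon'$ such that $\|G(a)-G(a-p)\|\le\varepsilon/2$ for all $a$ and all $\|p\|\le\varepsilon'$. The map $G$ is proper, so $G^{-1}(\mathcal C)$ is compact.

Since $A$ is a Z-set, there is a continuous $\theta:X\to P_1$ with $b+\theta(b)\notin A$ on $G^{-1}(\mathcal C)$. Here $P_1$ is a compact convex subset of the $\varepsilon'$-ball. By properness, there is $0<\mu\le\varepsilon$ such that no $b\in X$ satisfies both
$$\operatorname{dist}(G(b),\mathcal C)\le\mu\quad\text{and}\quad\operatorname{dist}(b+\theta(b),A)\le\mu .\tag{A.1}$$
The set
$$P_2=\overline{\operatorname{conv}}\,\{G(a)-G(a-p):a\in X,\ p\in P_1\}$$
is compact and lies in the $\varepsilon/2$-ball.

Choose $\delta\le\mu$ such that $\|a-a'\|\le\delta$ implies $\|G(a)-G(a')\|\le\mu/2$. Let $(P_3,\phi_3,\psi_3)$ be a $\mu/2$-shift for which $\mathcal C'=\Phi_3(\mathcal C+P_2)$ misses $N_\delta$.

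Over the compact set $\mathcal C'\cap\mathcal T$, the fibres $A'\cap G^{-1}(x)$ are nonempty, depend upper semicontinuously on $x$, and have diameter less than $\delta$. Each fibre, together with all nearby ones, thus lies in an open ball of radius $\delta$. Averaging the centers by a partition of unity and extending, we obtain a continuous $\sigma:X\to X$ such that $\sigma(x)$ is within $\delta$ of the fibre over $x$, for all $x\in\mathcal C'\cap\mathcal T$.

For $x_0\in X$ and $p=(p_1,p_2,p_3)\in P_1\times P_2\times P_3$ put
$$x=\phi_3(x_0+p_2,p_3),\qquad a=\sigma(x),\qquad b=a-p_1,$$
and define
$$\phi(x_0,p)=x,\qquad\psi(x_0,p)=\big(\theta(b),\ G(a)-G(b),\ \psi_3(x_0+p_2,p_3)\big).$$
This is an $\varepsilon$-shift.

Suppose that $x_0\in\mathcal C$, $\psi(x_0,p)=p$ and $x\in\mathcal T$. Then $x\in\mathcal C'\cap\mathcal T$, so $b+\theta(b)=a$ is within $\delta$ of $A$. Moreover,
$$\|G(b)-x_0\|\le\|G(a)-x\|+\|x-x_0-p_2\|\le\mu .$$
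Thus $b$ satisfies (A.1), which is impossible. Hence $\Phi(\mathcal C)\cap\mathcal T=\emptyset$. ∎

*Proof of Theorem A.1.* For a closed set $F\subset\overline{K(X)}$, the sets $A_F=A\cap K^{-1}(F)$ and $T_F=G(A_F)$ are weakly compact.

We claim the following. If a closed set $\mathcal T\subset T_F$ is not thin, there are disjoint closed sets $F_0,F_1\subset F$ such that $\mathcal T\cap T_{F_0}\cap T_{F_1}$ is not thin.

Suppose otherwise. Given $\delta>0$, cover $F$ by finitely many closed subsets of diameter less than $\delta/2$. Let $N_\delta$ be the union of the sets $\mathcal T\cap T_{F'}\cap T_{F''}$ over all disjoint pairs $F',F''$ in this cover. Then $N_\delta$ is thin. If $a,a'\in A_F$ lie over the same point of $\mathcal T\setminus N_\delta$, then $K(a)$ and $K(a')$ belong to intersecting members of the cover. So
$$\|a-a'\|=\|K(a)-K(a')\|<\delta .$$
The fibres are compact, so Lemma A.2 applies and shows that $\mathcal T$ is thin. This contradiction proves the claim.

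Start from $\mathcal T=B$ and $F_\emptyset=\overline{K(X)}$. Apply the claim successively to all finite binary words $s$, in order of length, each time replacing $\mathcal T$ by the new intersection. This gives disjoint closed sets $F_{s0},F_{s1}\subset F_s$ such that $B$ and the sets $T_{F_s}$ have the finite intersection property. By weak compactness, they have a common point $x$.

Along each infinite binary word, the sets $A_{F_s}\cap G^{-1}(x)$ are nonempty, compact and nested, so they have a common point. Different words give different points. ∎

## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65:261–288, 2016.

[2] H. Amann. *Linear and Quasilinear Parabolic Problems, Vol. I.* Birkhäuser, Basel, 1995.

[3] R. D. Anderson. On topological infinite deficiency. *Michigan Math. J.*, 14:365–383, 1967.

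[4] L. M. Betz. Second-order sufficient optimality conditions for optimal control of non-smooth, semilinear parabolic equations. Preprint 2018-11, UA Ruhr Zentrum für partielle Differentialgleichungen, 2018.

[5] E. Casas and F. Tröltzsch. Second order optimality conditions and their role in PDE control. *Jahresber. Dtsch. Math.-Ver.*, 117:3–44, 2015.

[6] C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. arXiv:2007.08250.

[7] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski. *Nonsmooth Analysis and Control Theory.* Springer, New York, 1998.

[8] C. Clason, V. H. Nhu, and A. Rösch. No-gap second-order optimality conditions for optimal control of a non-smooth quasilinear elliptic equation. arXiv:2003.11478.

[9] F. S. De Blasi and N. V. Zhivkov. Properties of typical bounded closed convex sets in Hilbert space. *Abstr. Appl. Anal.*, 2005(4):423–436, 2005.

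[10] A. Granas and J. Dugundji. *Fixed Point Theory.* Springer, New York, 2003.

[11] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasilinear Equations of Parabolic Type.* AMS, Providence, 1968.

[12] C. Meyer and L. M. Susu. Optimal control of nonsmooth, semilinear parabolic equations. *SIAM J. Control Optim.*, 55:2206–2234, 2017.

[13] V. H. Nhu. On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control. arXiv:2009.12124.

[14] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.*, 25:2127–2162, 2023.

[15] T. Zamfirescu. The nearest point mapping is single valued nearly everywhere. *Arch. Math.*, 54:563–566, 1990.
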